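# Parametric Complexity Lower Bounds for Elliptic PDEs with Low-Frequency Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Marwah, Lipton and Risteski studied linear elliptic Dirichlet problems in $d$ dimensions whose data are neural networks of size $N$. When the source lies in the span of the first $k$ eigenfunctions, their construction approximates the solution to accuracy $\epsilon$ with $d^{O(\kappa\log(1/\epsilon))}N$ parameters, where $\kappa=\lambda_k/\lambda_1$. This holds on every smooth bounded domain. They asked whether the exponent can be improved.

We show that the optimal exponent is $\Theta(\sqrt\kappa\log(1/\epsilon))$ among constructions that, like theirs, evaluate derivatives of the source and do not consult the domain. This lower bound is unconditional. For finite-precision networks of arbitrary architecture, we show that approximating the solution is as hard as binary constraint satisfaction with $\Theta(\sqrt\kappa\log(1/\epsilon))$ constraints. Unless cliques of every fixed size can be detected by circuits of one fixed polynomial size, the exponent is therefore unbounded in each of $\kappa$ and $1/\epsilon$. Our examples satisfy the eigenspace and network hypotheses exactly.

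## 1 Introduction

One explanation for the success of neural PDE solvers is that solutions inherit the simplicity of the data. For boundary value problems, this is usually proved by simulating a stopped diffusion, which requires a network that describes the domain.

The theorem of Marwah, Lipton and Risteski [MLR21] assumes nothing about the complexity of the domain. It assumes instead that the source $f$ is close to the span of the first $k$ Dirichlet eigenfunctions of the operator $L$. On that span $L^{-1}$ is close to a polynomial in $L$, and a polynomial in $L$ can be applied without knowing where the boundary is.

Each application of $L$ multiplies the network size by $O(d^2)$. The resulting bound is quasi-polynomial in $d$ and $1/\epsilon$ jointly, and exponential in $\lambda_k/\lambda_1$. Improving its exponent is one of the open problems of [MLR21].

> **Question.** If the data are small networks and the source lies exactly in a low eigenspace, must the exponent of $d$ grow with the accuracy and with $\lambda_k/\lambda_1$?

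The difficulty in proving a lower bound is that these hypotheses are rigid. Every $L^jf$ vanishes on the boundary, and the solution near a point is determined by the data near that point. Information therefore cannot simply be hidden in the shape of the domain.

We construct one operator and two concentric shells for which it is hard to tell on which shell a given source has low frequency. The two possibilities lead to well-separated solutions.

## 2 Overview of Results

**Definition 1 (Dirichlet problem).** For a bounded open set $\Omega\subset\mathbb R^d$, let $u^\star\in H^1_0(\Omega)$ solve
$$Lu^\star:=-\operatorname{div}(A\nabla u^\star)+cu^\star=f .$$
A function $\hat u$ is an *$\epsilon$-approximation* if $\|\hat u-u^\star\|_{L^2(\Omega)}\le\epsilon\|f\|_{L^2(\Omega)}$.

**Theorem (Informal).** *Let $f$ lie in the span of the first $k$ eigenfunctions, with $1\le\lambda_1\le\lambda_k\le\kappa$, and put $T=\sqrt\kappa\log(1/\epsilon)$. Without knowledge of the domain, $d^{\Theta(T)}$ evaluations of $f$ and its derivatives are necessary and sufficient to evaluate an $\epsilon$-approximation. Even a network tailored to the domain and the data must be large enough to solve binary constraint satisfaction problems with $\Theta(T)$ constraints.*

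The upper bound is the classical Chebyshev acceleration of the iteration in [MLR21]. Our contribution is the two lower bounds.

**Organization of the paper.** Section 3 discusses earlier work, and Section 4 defines the models of computation. The theorem is stated in Section 5 and proved in Section 6, with technical lemmas in the appendices. Section 7 treats operator learning.

## 3 Prior Work

Monte Carlo constructions give networks of polynomial size for the Poisson equation [GH20, BCLPZ22] and for equations with drift and killing [KK26]. They use networks for the geometry of the domain. Iterative constructions like that of [MLR21] have been developed in Barron spaces, for linear equations on $\mathbb R^d$ [CLL21] and for nonlinear variational problems [MLLR23]. Dörich, Maier and Ullmer [DMU26] use Chebyshev polynomials to obtain a $\sqrt\kappa$ dependence for networks that solve sparse linear systems. All of these are upper bounds.

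The closest lower bound we know is due to Feischl, Gräßle and Zehetgruber [FGZ25]. Under the Strong Exponential Time Hypothesis, they limit the algebraic convergence rate of algorithms for Poisson problems with a network source. As they point out, this does not rule out small networks for individual solutions. It also involves no spectral hypothesis.

The quantity $\sqrt\kappa\log(1/\epsilon)$ is familiar from lower bounds on the number of matrix–vector products [NY83, DEM26]. Those bounds do not say whether the costs of successive applications of $L$ must multiply. We know of no earlier superpolynomial lower bound under the hypotheses of [MLR21].

We borrow several standard tools: the Feynman–Kitaev clock [KSV02], the ground state transform, isolation of solutions [VV86], and the minimax and sampling steps of the hard-core lemma [Imp95]. Building an operator around prescribed spectral data is also an old idea; see for example [CdV87].

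## 4 Notation and Definitions

We write $\lambda_1\le\lambda_2\le\cdots$ for the Dirichlet eigenvalues of $L$, and $\Phi_k$ for the span of the first $k$ eigenfunctions. The Chebyshev polynomial of degree $p$ is $\mathsf T_p$. The letter $C$ denotes absolute constants that may change from line to line. Networks are feedforward, of any depth, and their size counts inputs, neurons and nonzero weights.

**Definition 2 (Query scheme).** A *query scheme* is a possibly randomized procedure that is given $\kappa$, $\epsilon$, the coefficients $A,c$ and a point $x$, but not $\Omega$. It adaptively queries numbers $\partial_{e_1}\cdots\partial_{e_j}f(x')$, with arbitrary $x',e_1,\dots,e_j\in\mathbb R^d$ and $0\le j\le\sqrt d$. It then outputs $\hat u(x)$. All other computation is free. The scheme *succeeds* if $\mathbb E\|\hat u-u^\star\|^2_{L^2(\Omega)}\le\epsilon^2\|f\|^2_{L^2(\Omega)}$.

The iteration of [MLR21], started at $0$ with step size $2/(1+\kappa)$, is a query scheme.

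**Definition 3 (Tame network).** Fix a large absolute constant $C_{\rm t}$. A network of size $S$ is *tame* on $\Omega$ if:

- its weights, and its pre-activations on $\Omega$, are at most $2^S$ in absolute value;
- on $[-2^{S+1},2^{S+1}]$, each activation is $4^S$-Lipschitz and can be computed to $p$ bits by a Boolean circuit of size $(S+p)^{C_{\rm t}}$.

This allows ReLU, squaring, $\tanh$ and $\sin$. Rounding errors in a tame network grow by a factor of at most $2^{CS^2}$, so its output can be computed to $p$ bits by a circuit of size $(S+p)^C$.

**Definition 4 (Constraint satisfaction).** Let $G$ be a graph with $m$ edges and no isolated vertices. An instance of $\mathrm{CSP}(G,n)$ consists of a table $z_e\in\{0,1\}^{n\times n}$ for each edge $e$. A solution labels the vertices by $\{1,\dots,n\}$ so that each table equals $1$ at the labels of its endpoints. Let $\omega(m)$ be the infimum of those $w$ for which every such $G$ has circuits of size $O(n^w)$ deciding whether a solution exists.

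## 5 Main Result

**Assumptions.**

1. **Smoothness and ellipticity.** The boundary $\partial\Omega$ and the functions $A,c,f$ are smooth. On $\bar\Omega$, the matrix $A$ is symmetric positive definite and $c>0$.
2. **Low frequency.** $f\in\Phi_k$ for some $k$ with $1\le\lambda_1\le\lambda_k\le\kappa$.
3. **Network data.** $A,c,f$ are networks of size at most $N$ with smooth activations.

These are the assumptions of [MLR21] with all approximation errors equal to zero. The condition $\lambda_1\ge1$ is a normalization.

**Theorem 1 (Main Theorem).** *There are absolute constants $C_*,\epsilon_0>0$ with the following property. Let $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$, and put*
$$T=\sqrt\kappa\log(1/\epsilon),\qquad m=\lfloor T/C_*\rfloor+3 .$$

*(a) Under Assumptions 1–3 with $d\ge2$, some network of size $d^{CT}N$ is an $\epsilon$-approximation. For large $d$, a scheme with $d^{CT}$ queries succeeds on all problems satisfying Assumptions 1–2.*

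*(b) For all large $d$, any scheme that succeeds on all problems satisfying Assumptions 1–2 needs at least $d^{m/3}$ queries. This holds even for one fixed operator and a domain promised to be one of two fixed concentric shells.*

*(c) For infinitely many $d$, there is a problem satisfying Assumptions 1–3, with tame data of size $N\le d^3$, for which every tame $\epsilon$-approximation has size at least $d^{\omega(m)/C-C}$.*

*In (b) and (c), $c\equiv1$ and $d^{-C}I\preceq A\preceq d^CI$, and the derivatives of $A$ up to order three are at most $d^C$.*

**Corollary 1.** *Suppose there is no $w$ such that, for every $j$, cliques of size $j$ in $n$-vertex graphs can be detected by circuits of size $O(n^w)$. Then no size bound of the form $F(\kappa,\epsilon)\operatorname{poly}(d,N)$ holds for tame approximations under Assumptions 1–3. This remains true if one fixes either $\kappa=2$ or $\epsilon=\epsilon_0$.*

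*Proof.* Detecting a $j$-clique is a constraint satisfaction problem with $\binom j2$ constraints, and $\omega$ is nondecreasing. Hence $\omega(m)\to\infty$. ∎

**Remark 1.** Marx [Mar10] gives a deterministic reduction showing that, under the Exponential Time Hypothesis, the exponent for $m$ constraints is $\Omega(m/\log m)$; see [KMPS23, Theorem 1.5]. Under the circuit version of that hypothesis, (c) therefore gives size $d^{\Omega(T/\log T)}$. Theorem 1 itself uses no unproved hypothesis.

**Remark 2.** By the last sentence of the theorem, Corollary 1 also excludes bounds with polynomial factors in the ellipticity ratio or in the smoothness constant of [MLR21]. The domain in (c) is a finite disjoint union of shells, as Definition 1 and [MLR21] allow. The domains in (b) and in Section 7 are connected.

## 6 Proof of Main Result

We begin with the idea. Suppose that local solutions $\Psi(t)$ of $L\Psi=t\Psi$ depend smoothly on $t$. Lagrange interpolation then gives $\Psi(t_0)\approx\sum_jl_j\Psi(t_j)$ with a very small error. We arrange that $\Psi(t_0)$ is an eigenfunction on a small shell, while the $\Psi(t_j)$ are eigenfunctions on a larger one.

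The two sides are almost equal as sources. Their solutions differ by the error of interpolating $1/t$, and this error remains visible with $\Theta(T)$ nodes. Finally, we make the tiny difference between the two sources one component of a tensor of order $\Theta(T)$, and we ensure that all other components have low frequency on both shells.

Fix $G$ with $m$ edges and $\nu$ vertices. Call a pair (edge, endpoint) a *slot*, and index the factors of $\mathcal H_0=(\mathbb R^n)^{\otimes2m}$ by the slots. Let $\mathbf h_0\in\mathcal H_0$ be $n^{-\nu/2}$ times the indicator of those labelings in which all slots of each vertex agree. It is a unit vector.

**Proposition 1 (Two shells).** *Fix $\kappa\ge2$ and $G$. For large $d$ and $n\le d/(10m)$, there are concentric shells $\Omega_0\subset\Omega_1\subset\{1<|x|<2\}$, an operator $L$ with the coefficient bounds of Theorem 1, an affine map $g\mapsto f_g$ on $\mathcal H_0$, and functions $U_0,U_1$ such that:*

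1. *If $|g|\le d^{3m}$ and $g\cdot\mathbf h_0=b\in\{0,1\}$, then $(\Omega_b,L,f_g)$ satisfies Assumptions 1–2. Moreover $\|f_g\|_{L^2(\Omega_b)}\le1$ and $\|u^\star-U_b\|_{L^2(\Omega_0)}=o(1)$.*
2. *$\Delta:=\|U_0-U_1\|_{L^2(\Omega_0)}\ge C^{-1}e^{-Cm/\sqrt\kappa}$.*
3. *$f_g(x)=f_0(x)+f_1(x)\,g\cdot(x^{(1)}\otimes\cdots\otimes x^{(2m)})$, where the $x^{(i)}$ are disjoint blocks of $n$ coordinates. The functions $A,f_0,f_1$ are tame networks of size $O(d^2)$ with smooth activations.*

From here on, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ and may depend on $m$ and $\kappa$. The constants $C$ remain absolute. Put
$$\tau=1/d,\qquad \ell=20m,\qquad r=22m+1 .$$
We first build a system of ordinary differential equations in a variable $y$. In Section 6.5, $y$ becomes the radial coordinate.

### 6.1 Choosing the Spectrum

Let $t_1,\dots,t_r\in[-3,\kappa]\setminus\{0\}$ be the zeros, all simple, of
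$$P(t)=\mathsf T_{r-3}(1-2t/\kappa)\,(1+t)(1+t/2)(1+t/3).$$
The Lagrange weights for evaluation at $0$ are $l_j^0=-1/(t_jP'(t_j))$.

**Lemma 1.** *We have $\Lambda:=\sum_j|l^0_j|(1+|t_j|)^2\le C(1+m/\sqrt\kappa)$. For $s\ge4$,*
$$\Big|\frac1s-\sum_j\frac{l_j^0}{s+t_j}\Big|\ge s^{-4}e^{-2r\sqrt{s/\kappa}} .$$

The proof is in Appendix A. Define $w_j>0$ by $w_j^2=|l_j^0|/(\Lambda(1+|t_j|)^2)$. Then
$$\sum_jw_j^2(1+|t_j|)^4=1,\qquad \sum_j(l_j^0/w_j)^2=\Lambda^2. \tag{1}$$

### 6.2 A Clock That Measures One Inner Product

Order the slots so that those of each vertex are consecutive. Let $\mathcal C_i=\mathbb R$ if $i=0$ or if slot $i$ is the last slot of its vertex. Otherwise let $\mathcal C_i=\mathbb R^n$.

Write $[a]$ for the standard basis vectors of $\mathbb R^n$. Define $J_i:\mathcal C_{i-1}\otimes\mathbb R^n\to\mathcal C_i$ in two steps:

- Send $1\otimes[a]\mapsto[a]$ if $\mathcal C_{i-1}=\mathbb R$, and $[a']\otimes[a]\mapsto\delta_{aa'}[a]$ otherwise.
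- If $\mathcal C_i=\mathbb R$, then send $[a]\mapsto n^{-1/2}$.

Each $J_i$ has $n$ nonzero entries and satisfies $J_iJ_i^\top=I$.

Put $\mathcal H_i=\mathcal C_i\otimes(\mathbb R^n)^{\otimes(2m-i)}$. Tensoring with the identity, we regard $J_i$ as a map $\mathcal H_{i-1}\to\mathcal H_i$. Let $\mathbf h_{2m}=1\in\mathcal H_{2m}=\mathbb R$ and $\mathbf h_{i-1}=J_i^\top\mathbf h_i$. This recovers the vector $\mathbf h_0$ above, and $J_i\mathbf h_{i-1}=\mathbf h_i$.

Our functions of $y$ take values in $\mathcal H=\mathcal E\oplus\bigoplus_{i=0}^{2m}\mathcal H_i$. The auxiliary space $\mathcal E$ has an orthonormal basis
$$\mathbf e_0,\dots,\mathbf e_K,\qquad\mathbf p_1,\dots,\mathbf p_r,\qquad\mathbf p'_1,\dots,\mathbf p'_r,$$
where $K$ depends only on $m$ and comes from Lemma 3. Let $J=\sum_iJ_i$, extended by zero, and set
$$H=D+\tau^3(J+J^\top).$$
Here $D$ equals $t_{r-i}$ on $\mathcal H_i$, zero on the $\mathbf e_k$, and $\mu_j$ on $\mathbf p_j$ and $\mathbf p'_j$. The numbers $\mu_j=t_j+o(1)$ come from Lemma 4, which does not involve $\mathbf p_j$ or $\mathbf p_j'$.

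Two subspaces will matter:
$$\mathcal F=\mathcal E\oplus\mathcal H_{2m},\qquad \mathcal N=\bigoplus_i(\mathcal H_i\ominus\mathbb R\mathbf h_i).$$
The space $\mathcal N$ is $H$-invariant and orthogonal to $\mathcal F$. All further couplings will act on $\mathcal F$ only, so they never affect the part of $g$ orthogonal to $\mathbf h_0$.

### 6.3 Amplifying the Measurement

For a skew matrix function $B$ and a symmetric matrix function $W$, define the formally symmetric operator
$$\mathcal D_{B,W}v=-2Bv'-B'v+Wv .$$

**Lemma 2 (Prescribing an operator).** *Let $Y,R$ be smooth matrix functions of the same shape, with $Y$ of full column rank. Put $Y^+=(Y^\top Y)^{-1}Y^\top$, and let $\Sigma$ be a skew primitive of $\frac12(R^\top Y-Y^\top R)$. Define*
$$B=(Y^+)^\top\Sigma Y^+,\qquad E=R+2BY'+B'Y,\qquad W=EY^++(EY^+)^\top-YY^+EY^+ .$$
*Then $B$ is skew, $W$ is symmetric, and $\mathcal D_{B,W}Y=R$.*

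*Proof.* Since $Y^\top BY=\Sigma$, we have $Y^\top E-E^\top Y=Y^\top R-R^\top Y+2\Sigma'=0$. As $YY^+=(Y^+)^\top Y^\top$, it follows that $W$ is symmetric and $WY=E$. ∎

Let $I_0=[-\pi/2,\pi/2]$, with $L^2$ inner product $\langle\cdot,\cdot\rangle$. Put $\phi(y)=\cos y$ and $\zeta=\phi\mathbf h_{2m}$.

**Lemma 3 (A Jordan chain).** *There are $K$ and $\eta_1,\dots,\eta_K>0$, depending only on $\ell$, such that the following holds. Let $Z\mathbf e_i=(1+\eta_i)\mathbf e_i$ for $1\le i\le K$, let $Z=0$ on the orthogonal complement, and put $\mathcal L_0=-\partial_y^2-1+Z$. There are even analytic functions $\xi_0=\phi\mathbf e_0,\xi_1,\dots,\xi_\ell$, independent of $d$ and with values in $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_K)$, such that:*

1. *For $k\ge1$, $\mathcal L_0\xi_k=\xi_{k-1}$, $\langle\xi_k,\xi_0\rangle=0$ and $\langle\xi_k,\xi_1\rangle>0$.*
2. *$\xi_k(\pm\pi/2)=0$ for $k\neq1$, and $|\xi_1(\pi/2)|\le2$.*
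3. *Let $M$ be a symmetric operator on $\operatorname{span}(\xi_0,\dots,\xi_\ell,\zeta)$ whose range vanishes at $\pm\pi/2$. Then $M$ is the restriction of some $\mathcal D_{B,W}$. The coefficients are analytic on a fixed neighborhood of $I_0$, are linear in $M$, and act only on the $\mathbf e_i$ and $\mathbf h_{2m}$. Moreover $B$ is odd and $W$ is even.*

The proof is in Appendix A. The single function $\xi_1$ that violates the boundary condition will distinguish the two shells.

Let $\bar t$ be the mean of $t_1,\dots,t_\ell$. Define $c_2,\dots,c_\ell$ by
$$\prod_{j\le\ell}(X+\bar t-t_j)=X^\ell-\sum_{k=2}^\ell c_kX^{\ell-k}.$$
Apply Lemma 3(3) to
$$Mv=-\bar t\,\frac{\langle\xi_0,v\rangle}{\|\phi\|^2}\xi_0+\sum_{k=2}^\ell c_k\tau^{k-1}\frac{\langle\xi_k,v\rangle}{\langle\xi_k,\xi_1\rangle}\xi_k+\frac{\tau^{10m}}{\|\phi\|^2}\big(\langle\zeta,v\rangle\xi_\ell+\langle\xi_\ell,v\rangle\zeta\big).$$
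Add to the resulting $W$ the constant matrix equal to $\bar t$ times the projection onto $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_K)$. From now on $B,W$ denote these coefficients. They are polynomials in $\tau$. Set
$$\mathcal L_{\rm in}=\tau^{-1}\mathcal L_0+H+\mathcal D_{B,W}.$$

**Lemma 4 (Amplification).** *For large $d$ there are real numbers $\mu_j=t_j+o(1)$, $l_j=l_j^0+o(1)$ and $\delta=O(1)$, and solutions of $\mathcal L_{\rm in}\Psi_j=\mu_j\Psi_j$, such that*
$$\sum_{j=1}^rl_j\Psi_j=\xi_0+\delta\tau^{4m}\phi\mathbf h_0. \tag{2}$$
*They have the form $\Psi_j=\psi_j+\phi\mathbf a_j$, where*
$$\psi_j=\xi_0+\tau(t_j+o(1))\xi_1+\sum_{k\ge2}O(\tau^k)\xi_k .$$
*The constant vector $\mathbf a_j\in\operatorname{span}(\mathbf h_0,\dots,\mathbf h_{2m})$ satisfies $|\mathbf a_j|=o(1)$ and $(H-\mu_j)\mathbf a_j\in\mathcal H_{2m}$.*

*Proof.* Put $v_k=\tau^k\xi_k$ for $0\le k\le\ell$, and $v_{r-i}=\tau^{4m+3i}\phi\mathbf h_i$ for $0\le i\le2m$. The span of $v_0,\dots,v_r$ is invariant under $\mathcal L_{\rm in}$. Up to $O(\tau)$ in each matrix entry, the action is
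$$\begin{aligned}
v_0&\mapsto0, & v_1&\mapsto v_0+\bar tv_1+\textstyle\sum_{k=2}^\ell c_kv_k,\\
v_k&\mapsto v_{k-1}+\bar tv_k\quad(2\le k\le\ell), & v_k&\mapsto v_{k-1}+t_kv_k\quad(\ell<k\le r).
\end{aligned}$$
This limiting matrix is block triangular. Its block on $v_1,\dots,v_\ell$ is a shifted companion matrix with eigenvalues $t_1,\dots,t_\ell$. So the whole matrix has the simple eigenvalues $0,t_1,\dots,t_r$.

Solve rows $0,\dots,r-1$ of its eigenvalue equation with parameter $t$, taking the $v_0$-coordinate equal to $1$. The $v_k$-coordinate of the solution $\Psi(t)$ is a monic polynomial of degree $k$, and the $v_1$-coordinate is $t$. The eigenvectors are $\Psi(0)=v_0$ and the $\Psi(t_j)$. Interpolating at the $r$ nodes gives
$$\sum_jl^0_j\Psi(t_j)=v_0-\prod_j(-t_j)\,v_r .$$
In particular, $\Psi(t_1),\dots,\Psi(t_r),v_r$ form a basis.

Simple real eigenvalues remain real under small real perturbations, and their eigenvectors vary continuously. This gives $\mu_j$ and $\Psi_j$, normalized to have $v_0$-coordinate $1$. Expanding $v_0$ in the perturbed basis gives (2). The last assertion consists of the $\mathcal H_i$-components, $i<2m$, of the eigenvalue equation. ∎

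We also need the bound
$$Z+\alpha\tau W\succeq-\tau I\qquad\text{near }I_0,\text{ for all }0\le\alpha\le1\text{ and large }d. \tag{3}$$
To prove it, let $\mathbf u\in\operatorname{span}(\mathbf e_0,\mathbf h_{2m})$. At $\tau=0$ we have $\mathcal D_{B,W}(\phi\mathbf u)=0$. Since $B$ is skew, this gives $\mathbf u\cdot W\mathbf u=0$. Thus the block of $W$ on this plane is $O(\tau)$. The other blocks are $O(1)$, and $Z\succeq I$ on $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_K)$. Completing the square gives the lower bound $-O(\tau^2)I$, which implies (3).

### 6.4 Extending to a Larger Interval

Let $\sigma=(|y|-\pi/2)/\tau$ and $I_1=\{y:\sigma\le4\}$. Let $\beta$ be the standard nondecreasing smooth step built from $e^{-1/t}$, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. Define
$$\rho=\tau+\tau^{-2}\beta(\sigma-1),\qquad\alpha=1-\beta(\sigma-2),\qquad\tilde\phi=\alpha\phi+(1-\alpha)\tau(\sigma-4).$$
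The function $\tilde\phi$ equals $\phi$ on $I_0$ and vanishes at the ends of both intervals. The inner product $(u,v)=\tau^{-1}\int_{I_1}\rho\,u\cdot v\,dy$ extends that of $L^2(I_0)$.

**Lemma 5 (Extension).** *For large $d$ there is an operator with smooth coefficients on $I_1$,*
$$\mathcal L=\rho^{-1}\big(-(\partial_y+\mathsf B)^2-1+\mathsf V\big)+\tau^3(J+J^\top),$$
*with the following properties.*

1. *$\mathsf B$ is skew and acts only on $\mathcal F$. The matrix $\mathsf V$ is symmetric, is scalar on each $\mathcal H_i$ with $i<2m$, and satisfies $\mathsf V\succeq-C\rho I$.*
2. *$\mathcal L=\mathcal L_{\rm in}$ on $I_0$, and $\mathcal L(\tilde\phi\mathbf v)=\tilde\phi H\mathbf v$ for all $\mathbf v\in\mathcal N$.*
3. *There are orthogonal functions $\Theta_1,\dots,\Theta_r$ of norm at most $C$ that vanish on $\partial I_1$ and satisfy $\mathcal L\Theta_j=\mu_j\Theta_j$. On $I_0$, $\Theta_j=w_j\Psi_j+\phi\mathbf p_j$.*

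The proof, in Appendix B, cuts off the $\Psi_j$, makes them orthogonal, and corrects the operator using Lemma 2. It is essential that the constants do not depend on $m$ or $\kappa$.

### 6.5 Realizing the System as a Scalar PDE

*Proof of Proposition 1.* Let $\chi(y)=\cos((1-5\tau)y)$, so that $\chi\ge\tau$ on $I_1$. Since $-1-\chi''/\chi\ge-10\tau\ge-10\rho$, there is an absolute $C_0>0$ with
$$V:=\rho^{-1}(\mathsf V-1-\chi''/\chi)+C_0\succeq0 .$$
Direct differentiation gives
$$\chi^{-1}(\mathcal L+C_0)\chi=-\frac1{\rho\chi^2}(\partial_y+\mathsf B)\chi^2(\partial_y+\mathsf B)+V+\tau^3(J+J^\top). \tag{4}$$

*Geometry.* Write $x=|x|\theta$ and define $y$ by
$$|x|^d=1+\int_{\min I_1}^y\rho\chi^2 .$$
Let $\Omega_b$ be the shell on which $y$ is interior to $I_b$. We have $\int_{I_1}\rho\chi^2\le C\tau$, because $\chi\le8\tau$ on $I_1\setminus I_0$. Lebesgue measure is a constant multiple of $\rho\chi^2\,dy\,d\theta$.

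*Encoding.* Reserve the following distinct coordinates of $\theta$:

- a coordinate $\theta_{\mathsf c}$ for each basis vector $\mathsf c$ of the clock space $\mathcal E\oplus\bigoplus_i\mathcal C_i$;
- coordinates $\theta^{(i)}_0,\dots,\theta^{(i)}_n$ for each slot $i$;
- one spare coordinate $\theta_*$.

This uses at most $4mn+O(1)\le d$ coordinates. Represent the basis vector $\mathsf c\otimes[a_{i+1}]\otimes\cdots\otimes[a_{2m}]$ of $\mathcal H_i$ by the monomial
$$\theta_{\mathsf c}\prod_{j\le i}\theta_0^{(j)}\prod_{j>i}\theta^{(j)}_{a_j},$$
and a basis vector $\mathsf c$ of $\mathcal E$ by $\theta_{\mathsf c}\prod_j\theta_0^{(j)}$. These monomials are orthogonal spherical harmonics of degree $2m+1$ with equal norms.

For $v:I_1\to\mathcal H$, let $\iota v$ be $\chi(y)^{-1}$ times the harmonic representing $v(y)$. We scale $\iota$ by a constant so that it is an isometry into $L^2(\Omega_1)$.

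*The operator.* Let $X_{ab}=\theta_a\partial_b-\theta_b\partial_a$ be the rotation fields, and write $X^{(i)}_{0a}$ for those within slot $i$. By Lemma 5(1), we may regard $\mathsf B$ and $V$ as matrices on the clock space. Applying the fields to the monomials shows that:

- $X_{\mathsf B}:=\sum\mathsf B_{\mathsf c\mathsf c'}\theta_{\mathsf c}\partial_{\mathsf c'}$ acts as $\mathsf B$;
- $-\sum V_{\mathsf c\mathsf c'}X_{*\mathsf c}X_{*\mathsf c'}$ acts as $V$;
- $\sum(J_i)_{\mathsf c',\mathsf ca}X_{\mathsf c'\mathsf c}X^{(i)}_{0a}$ acts as $J+J^\top$.

Put $\gamma=C_0+4$ and $c\equiv1$. Define the symmetric matrix $A$ by
$$\begin{aligned}\gamma\,\nabla u\cdot A\nabla u={}&\rho^{-1}(\partial_yu+X_{\mathsf B}u)^2+\sum V_{\mathsf c\mathsf c'}X_{*\mathsf c}u\,X_{*\mathsf c'}u\\&-\tau^3\sum(J_i)_{\mathsf c',\mathsf ca}X_{\mathsf c'\mathsf c}u\,X^{(i)}_{0a}u+\frac{|\nabla_\theta u|^2}{(2m+1)(2m+d-1)} .\end{aligned}\tag{5}$$
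The third term is at most $2mn\tau^3|\nabla_\theta u|^2$ in absolute value, which is less than half of the fourth. Hence $A\succ0$ and $\lambda_1\ge1$ on either shell. Rotation fields are skew-adjoint, and the fourth term acts as the identity on our harmonics. So (4) gives
$$L\,\iota v=\gamma^{-1}\iota(\mathcal L+s)v,\qquad s:=C_0+1+\gamma .$$
An eigenvalue $\mu\le\kappa+1$ of $\mathcal L$ becomes the eigenvalue $(\mu+s)/\gamma$ of $L$. This is at most $\kappa$, since $\kappa\ge2$.

*The source.* Define
$$F_g=\sum_j\frac{l_j}{w_j}\Theta_j+\delta\tau^{4m}\tilde\phi\,(g-\mathbf h_0).$$
If $g\cdot\mathbf h_0=1$, then $g-\mathbf h_0\in\mathcal N$. Diagonalizing $H$ on $\mathcal N$ writes $F_g$ as a finite sum of Dirichlet eigenfunctions on $I_1$.

If $g\cdot\mathbf h_0=0$, then $g\in\mathcal N$. By (2),
$$F_g=\xi_0+\sum_j\frac{l_j}{w_j}\phi\mathbf p_j+\delta\tau^{4m}\phi g\qquad\text{on }I_0,$$
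which is a finite sum of Dirichlet eigenfunctions on $I_0$.

In both cases the eigenvalues are at most $\kappa+1$, so Assumption 2 holds exactly. In both cases the last term has norm $O(\tau^m)$, and (1) gives $\|F_g\|\le C_1\Lambda$ with $C_1$ absolute. Set $f_g=\iota F_g/(C_1\Lambda)$.

*The solutions.* Let $U_b$ be the solution on $\Omega_b$ obtained after dropping that last term. It does not depend on $g$, and part 1 follows from $\lambda_1\ge1$. On $\Omega_0$ the $\mathbf p_j$-components of $U_0$ and $U_1$ agree, so
$$U_0-U_1=\frac{\gamma}{C_1\Lambda}\,\iota\Big(\frac{\xi_0}s-\sum_j\frac{l_j\Psi_j}{s+\mu_j}\Big).$$
Since $\Psi_j=\xi_0+o(1)$ and $s$ is absolute, Lemma 1 gives part 2. Part 3 and the coefficient bounds are checked in Appendix C. ∎

### 6.6 Proof of Theorem 1

**Part (a).** Let $j=\lceil T\rceil$ and define the polynomial $p$ by
$$1-\lambda p(\lambda)=\mathsf T_j\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big)\Big/\mathsf T_j\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
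On $[1,\kappa]$ the right side has modulus at most $2e^{-2j/\sqrt\kappa}\le\epsilon$. Hence $p(L)f$ is an $\epsilon$-approximation.

By the Recursion Lemma of [MLR21], applying $L$ to a network of size $S$ and adding a multiple of $f$ gives a network of size at most $Cd^2(S+N)$. Its activations are squaring, the original activations and their derivatives. Horner's rule now gives the size bound. Also, $p(L)f(x)$ is a known combination of at most $(d+1)^{2j}$ partial derivatives of $f$ at $x$. ∎

For the lower bounds, choose $C_*$ large and then $\epsilon_0$ small, so that Proposition 1 gives $\Delta\ge C^{-1}\sqrt\epsilon\ge100\epsilon$. Let $\varpi$ be the probability measure on $\Omega_0$ with density $(U_0-U_1)^2/\Delta^2$. For every $\hat u$,
$$\varpi\big(|\hat u-U_b|>\tfrac14|U_0-U_1|\big)\le16\|\hat u-U_b\|^2_{L^2(\Omega_0)}/\Delta^2 . \tag{6}$$
If the mean of $\|\hat u-u^\star\|^2$ is at most $\epsilon^2$, then the mean of the right side is below $0.01$ for large $d$. A single value of $\hat u$ therefore reveals $b$.

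**Part (b).** Let $G$ be the $m$-cycle and $n=\lfloor d/(10m)\rfloor$. Draw $g=b\mathbf h_0+ng_0$, where $g_0$ is a standard Gaussian on $\mathcal H_0\ominus\mathbb R\mathbf h_0$. Then $|g|\le d^{3m}$ with probability $1-o(1)$. By (6), running a successful scheme at $x\sim\varpi$ determines $b$ with probability at least $0.9$, for each $b$.

Each vertex has two slots. Regard $\mathcal H_0$ as the space of $n^m\times n^m$ matrices, with first slots indexing rows and second slots indexing columns. Then $\mathbf h_0=n^{-m/2}I$.

By Proposition 1(3), a query reveals $Q\cdot g$ for a known $Q$. This $Q$ lies in a tensor product of spaces of dimension at most $\sqrt d+1$, spanned by the blocks of $x',e_1,\dots,e_j$. So it has rank at most $(\sqrt d+1)^m$.

Suppose there are fewer than $d^{m/3}$ queries. For large $d$, every $Q$ in their span has rank at most $n^m/2$, and hence $(Q\cdot\mathbf h_0)^2\le|Q|^2/2$. Equivalently,
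$$|Q\cdot\mathbf h_0|\le|Q^\perp|, \tag{7}$$
where $Q^\perp$ is the component orthogonal to $\mathbf h_0$.

Condition on $x$ and on the randomness of the scheme. Discard linearly dependent queries and apply Gram–Schmidt, so that the $Q_i^\perp$ are orthonormal. This is possible by (7). Applying (7) to $\sum_i(Q_i\cdot\mathbf h_0)Q_i$ gives $\sum_i(Q_i\cdot\mathbf h_0)^2\le1$ on every run.

Given the earlier answers, the $i$-th answer is Gaussian with mean $b\,Q_i\cdot\mathbf h_0$ and variance $n^2$. By the chain rule, the relative entropy between the transcripts for $b=0$ and $b=1$ is at most $1/(2n^2)$. By Pinsker's inequality their total variation distance is at most $1/(2n)$, a contradiction. ∎

**Part (c).** Choose $G$ attaining $\omega(m)$. For an instance $z$ with at most one solution, let $b(z)$ be its number of solutions. Let $\mathsf s_n$ be the least size such that, for every distribution on these instances, some circuit of that size predicts $b(z)$ with probability at least $2/3$. Exhaustive search gives $\mathsf s_n\le n^{O(1)}$.

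*Step 1: $\mathsf s_n>n^{\omega(m)-6}$ infinitely often.* By the minimax theorem and Hoeffding's inequality, a majority of $O(n^2)$ circuits of size $\mathsf s_n$ computes $b(z)$ on all instances with at most one solution.

Given an arbitrary instance, treat the vertices in turn. For each one, choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$ and keep each of its labels with probability $2^{-j}$. Suppose $t\ge1$ of its labels extend to solutions of the current instance. Some $j$ has $t2^{-j}\in[1/4,1/2]$, and for that $j$ exactly one of these labels survives with probability at least $1/8$.

So a solvable instance becomes uniquely solvable with probability at least $(C\log n)^{-2m}$, while an unsolvable one stays unsolvable. By a union bound over the $2^{mn^2}$ instances, a disjunction over $O(n^3)$ fixed restrictions decides $\mathrm{CSP}(G,n)$. This circuit has size $O(n^5\mathsf s_n)$, which proves the claim.

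*Step 2: a hard set.* Fix such a large $n$, and a distribution on which all circuits of size below $\mathsf s_n$ succeed with probability less than $2/3$. Append $3n$ independent uniform bits to $z$ to obtain $\bar z$. These bits do not help a circuit, since they can be fixed.

Draw $2^n$ independent copies of $\bar z$. With high probability they are distinct and form a set $\mathcal S$ on which every circuit of size below $\mathsf s_n$ has success rate at most $0.7$. This follows from Hoeffding's inequality and a union bound over $2^{n^{O(1)}}$ circuits.

*Step 3: the PDE.* Let $d=10mn^2$ and pad each $\bar z$ with zeros to length $d$. Put $g_z=n^{\nu/2}\bigotimes_ez_e$, so that $g_z\cdot\mathbf h_0=b(z)$ and $|g_z|\le n^{2m}$. Define
$$\Omega=\bigcup_{\bar z\in\mathcal S}\big(5\bar z+\Omega_{b(z)}\big).$$
On the component indexed by $\bar z$, use the data $A(x-5\bar z)$, $c\equiv1$ and $f_{g_z}(x-5\bar z)$.

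The components have disjoint closures, and on each of them $\bar z_i=\beta(x_i-2)$. The multilinear form of $g_z$ is a constant times a product of $m$ bilinear forms, whose coefficients are bits of $z$. Hence the data are tame networks of size $O(d^2)\le d^3$. Assumptions 1–2 hold because they hold on each component. Also $\|f\|_{L^2(\Omega)}^2\le|\mathcal S|$.

*Step 4: decoding.* Let $\hat u$ be a tame $\epsilon$-approximation of size $S$. Its squared error, averaged over the components, is at most $\epsilon^2$. Since $\Omega_0$ has volume at most $4^d$, we have $\varpi(|U_0-U_1|<\epsilon2^{-d})\le10^{-4}$.

By (6), there is therefore a point $x_0$ with $|U_0-U_1|(x_0)\ge\epsilon2^{-d}$ such that
$$|\hat u(5\bar z+x_0)-U_{b(z)}(x_0)|\le\tfrac14|U_0-U_1|(x_0)$$
for at least $90\%$ of $\bar z\in\mathcal S$. Compute $\hat u(5\bar z+x_0)$ to $2d$ bits and compare it with $\frac12(U_0+U_1)(x_0)$. As $S\ge d$, this is a circuit of size $S^C$ with success rate at least $0.9$. Thus $S^C\ge\mathsf s_n>n^{\omega(m)-6}$, which gives the stated bound. ∎

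## 7 Applications to Learning Operators

The construction of [MLR21] also gives a parametric map: one network that takes the weights of the data as additional inputs and solves a whole family of problems. For such maps, the lower bound holds with connected domains.

**Corollary 2.** *With $\kappa,\epsilon,m,G$ as above, consider the problems $(\Omega_{b(z)},L,f_{g_z})$, where $z$ ranges over instances with at most one solution. Their sources share one architecture of size $O(d^2)$, with variable weights $z$. For infinitely many $d$, every tame network $\hat u(x,z)$ that $\epsilon$-approximates all of them has size at least $d^{\omega(m)/C-C}$.*

*Proof.* Apply Step 4 to $\hat u(\cdot,z)$, with $z$ drawn from the hard distribution of Step 2. ∎

## 8 Conclusion and Future Work

The exponent $\kappa\log(1/\epsilon)$ of [MLR21] can be lowered to $\sqrt\kappa\log(1/\epsilon)$, and query schemes cannot lower it by more than a further constant factor. For arbitrary tame networks, the exponent is at least of the order of the circuit exponent of constraint satisfaction with that many constraints.

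Several questions remain. Our bounds for arbitrary networks leave a gap between $\omega(m)$ and $m$. We do not know whether Theorem 1(c) holds for a single problem on a connected domain. Our coefficients are variable and anisotropic, so the examples do not cover the Laplacian. Finally, we fix $\kappa$ and $\epsilon$ before letting $d$ grow, and we have not estimated how large $d$ must be.

## References

- [BCLPZ22] L. Beznea, I. Cîmpean, O. Lupașcu-Stamate, I. Popescu, A. Zarnescu. From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.
- [CdV87] Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Ann. Sci. École Norm. Sup.* 20, 1987.
- [CLL21] Z. Chen, J. Lu, Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. NeurIPS 2021.
- [DEM26] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
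- [DMU26] B. Dörich, R. Maier, L. Ullmer. Complexity bounds on neural networks for the solution of structured linear systems of equations. arXiv:2603.19043.
- [FGZ25] M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.
- [GH20] P. Grohs, L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. arXiv:2007.05384.
- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
- [KK26] K. Kleinberg, T. Kruse. Walk-on-spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing. arXiv:2608.09494.
- [KMPS23] Karthik C. S., D. Marx, M. Pilipczuk, U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: a streamlined proof. arXiv:2311.05913.
- [KSV02] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation.* AMS, 2002.
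- [Mar10] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.
- [MLLR23] T. Marwah, Z. C. Lipton, J. Lu, A. Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. ICML 2023.
- [MLR21] T. Marwah, Z. C. Lipton, A. Risteski. Parametric complexity bounds for approximating PDEs with neural networks. arXiv:2103.02138.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [VV86] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47, 1986.

## Appendix A Technical Lemmas: Interpolation and Jordan Chains

### A.1 Proof of Lemma 1

Put $p=r-3$. The positive nodes are $t=\kappa\sin^2(\theta/2)$, where $\theta=(2i-1)\pi/(2p)$ and $1\le i\le p$. At such a node, $t\ge\kappa i^2/(4p^2)$ and
$$|tP'(t)|=p\tan(\theta/2)\,(1+t)(1+t/2)(1+t/3)\ge(1+t)^3/8 .$$
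These nodes contribute to $\Lambda$ at most
$$\sum_{i\ge1}\frac{8}{1+\kappa i^2/(4p^2)}\le\frac{8\pi p}{\sqrt\kappa}.$$
The three negative nodes contribute at most $C$, since $\mathsf T_p\ge1$ on $[1,\infty)$.

The error of interpolating $1/(s+t)$ at the zeros of $P$ is $P(t)/(P(-s)(s+t))$. At $t=0$ this is $1/(sP(-s))$. Finally,
$$|P(-s)|\le s^3\,\mathsf T_p(1+2s/\kappa)\le s^3e^{2p\sqrt{s/\kappa}} .\qquad∎$$

### A.2 Proof of Lemma 3

*The chain.* Let $\xi_0^0=\phi$. For $k\ge1$, let $\xi_k^0$ be the even solution of $(-\partial_y^2-1)\xi^0_k=\xi^0_{k-1}$ that is orthogonal to $\phi$. Green's identity gives $\langle\xi^0_{k-1},\phi\rangle=-2\xi_k^0(\pi/2)$. Hence $\xi_1^0(\pi/2)=-\pi/4$, and $\xi_k^0(\pi/2)=0$ for $k\ge2$.

For $\eta>0$, put $\xi_0^\eta=0$ and
$$\xi_k^\eta(y)=\frac{(-\partial_\eta)^{k-1}}{(k-1)!}\,\frac{\cosh(\sqrt\eta\,y)}{\cosh(\sqrt\eta\,\pi/2)}\qquad(k\ge1).$$
Then $(-\partial_y^2+\eta)\xi_k^\eta=\xi^\eta_{k-1}$. The boundary values are $1$ for $k=1$ and $0$ otherwise.

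For each $y\in I_0$, the functions $\xi_1^\eta,\xi_2^\eta/\phi,\dots,\xi_\ell^\eta/\phi$ of $\eta$ are linearly independent. Indeed, for $|y|<\pi/2$ they continue meromorphically with poles of orders $1,\dots,\ell$ at $\eta=-1$. At $y=\pm\pi/2$ the first is constant. The others are then nonzero multiples of derivatives of $\sqrt\eta\tanh(\sqrt\eta\,\pi/2)$, with poles of orders $2,\dots,\ell$.

By compactness, finitely many values $\eta_1,\dots,\eta_K$ witness this independence at every $y\in I_0$. Set
$$\xi_k=\xi_k^0\mathbf e_0+K^{-1/2}\sum_{i=1}^K\xi_k^{\eta_i}\mathbf e_i .$$
Part 2 and the first two claims of part 1 follow. On functions with values in $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_K)$ that are orthogonal to $\xi_0$, the Dirichlet realization of $\mathcal L_0$ has a positive definite inverse $\mathcal G$. Since $\xi_k=\mathcal G^{k-1}\xi_1$, we get $\langle\xi_k,\xi_1\rangle>0$.

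*Realizing $M$.* Let $Y$ have columns $\xi_0,\dots,\xi_\ell,\zeta$. We can write $Y=Y_0D_0$, where $Y_0$ is analytic and of full column rank near $I_0$. Here $D_0$ is diagonal, with entry $1$ for $\xi_1$ and entry $\phi$ otherwise. Let $R$ consist of the images of the columns under $M$. It is divisible by $\phi$.

Apply Lemma 2 where $\phi\ne0$, with $\Sigma(-\pi/2)=0$. Symmetry of $M$ gives $\Sigma(\pi/2)=0$. As $\Sigma'$ is even, $\Sigma$ is odd, which gives the parities of $B$ and $W$.

It remains to check regularity at the endpoints. Entries of $\Sigma$ that do not involve $\xi_1$ vanish there to third order. Entries that involve it once vanish to second order, and the diagonal is zero. Thus $D_0^{-1}\Sigma D_0^{-1}$, and hence $B$, is divisible by $\phi$. Both $\phi Y^+$ and $YY^+$ are analytic. Therefore
$$EY^+=(R+2BY')Y^++B'YY^+$$
is analytic, and so is $W$. All the formulas are linear in $M$. ∎

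## Appendix B Proof of Lemma 5

*A reference operator.* Put $q=\tilde\phi''/\tilde\phi$. This smooth function equals $-1$ for $\sigma\le2$ and $0$ for $\sigma\ge3$, and $|q|\le C\tau^{-2}$. Define
$$\mathcal L_{\rm ref}=\rho^{-1}\big(-\partial_y^2+q+Z+\tau\mathcal D_{\alpha B,\alpha W}\big)+H .$$
It is formally symmetric for $(\cdot,\cdot)$, preserves even functions, and has property 2.

On the right collar $0\le\sigma\le4$ we use $\sigma$ as the variable and divide functions by $\tau$. The inner product there has density $\hat\rho=\tau^2\rho=\tau^3+\beta(\sigma-1)$, which is nondecreasing. By Lemma 4,
$$\psi_j/\tau\to-\sigma\mathbf e_0+t_j\xi_1(\pi/2)\qquad\text{in }C^2[0,4].$$
Put $\tilde\Psi_j=\alpha\psi_j+\tilde\phi\mathbf a_j$. For large $d$ it follows that
$$\|\tilde\Psi_j/\tau\|_{C^2[0,4]}+(\tilde\Psi_j,\tilde\Psi_j)^{1/2}\le C(1+|t_j|). \tag{8}$$

*Orthogonalization.* Let $\Xi_{ij}=w_iw_j(\tilde\Psi_i,\tilde\Psi_j)$ and $\mu=\operatorname{diag}(\mu_j)$. By (1) and (8), both $\Xi$ and $[\mu,\Xi]$ have Frobenius norm at most $C$. Take an absolute $C_2\ge2\|\Xi\|$ and put $\Gamma=(C_2I-\Xi)^{1/2}$. The binomial series gives $\|\Gamma\|+\|[\mu,\Gamma]\|\le C$ in operator norm.

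Let $\vartheta$ be $\tau\alpha(1-\alpha)$, rescaled to have norm one. The scaling factor is at most $C$. Define
$$\Theta_j=w_j\tilde\Psi_j+\tilde\phi\mathbf p_j+\vartheta\sum_i\Gamma_{ij}\mathbf p_i' .$$
These functions are even, vanish on $\partial I_1$, and have the required form on $I_0$. Their Gram matrix is $(C_2+(\tilde\phi,\tilde\phi))I$, and $(\tilde\phi,\tilde\phi)\le C$.

*The residual.* Let $R$ have columns $R_j=\hat\rho(\mu_j-\mathcal L_{\rm ref})\Theta_j/\tau$. It takes values in $\mathcal F$, because $(H-\mu_j)\mathbf a_j\in\mathcal H_{2m}$. We claim that $\|R\|\le C\hat\rho$.

- For $\sigma\le1$, $R=0$.
- For $1\le\sigma\le2$, $R_j=(\hat\rho-\tau^3)w_j(\mu_j-H)\Psi_j/\tau$. Since $H\Psi_j=o(\tau)$, the claim follows from (1) and (8).
- For $2\le\sigma\le3$, $\hat\rho\ge1$, and $\hat\rho\mathcal L_{\rm ref}$ equals $-\partial_\sigma^2+\tau^2q+\hat\rho H$ plus a first-order operator with $o(1)$ coefficients. The $\tilde\Psi_j$-terms are bounded by (1) and (8). The $\mathbf p_j$-terms vanish. The $\mathbf p_i'$-terms have norm at most $C(\|\Gamma\|+\|[\mu,\Gamma]\|)$.
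- For $3\le\sigma\le4$, $R_j=\hat\rho(\sigma-4)w_j(\mu_j-H)\mathbf a_j$, with $\hat\rho$ constant.

*The correction.* Let the columns of $Y$ be the $\mathcal F$-components of the $\Theta_j/\tau$. Then $\|Y\|+\|\partial_\sigma Y\|\le C$. The $\mathbf p_j$-components give $Y^\top Y\succeq(\tilde\phi/\tau)^2I$.

Apply Lemma 2 in the variable $\sigma\in(0,4)$, with $\Sigma=0$ for $\sigma\le1$. Call the resulting coefficients $\hat B,\hat W$. They act on $\mathcal F$ and vanish for $\sigma\le1$.

On $[1,3]$ we have $|\tilde\phi/\tau|\ge1/2$, so $Y^+$ and its derivative are bounded by $C$. Since $\hat\rho$ is nondecreasing, $\|\Sigma\|+\|\partial_\sigma\Sigma\|\le C\hat\rho$. Hence
$$\|\hat B\|+\|\hat W\|\le C\hat\rho . \tag{9}$$

At the outer endpoint, evenness, Green's identity and orthogonality give
$$4\Sigma_{ij}(4)=\big((\mu_i-\mathcal L_{\rm ref})\Theta_i,\Theta_j\big)-\big(\Theta_i,(\mu_j-\mathcal L_{\rm ref})\Theta_j\big)=(\mu_i-\mu_j)(\Theta_i,\Theta_j)=0 .$$
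On $[3,4]$, both $Y$ and $R$ are $\sigma-4$ times constant matrices of norm at most $C$. The constant matrix for $Y$ has singular values at least $1$. So $\Sigma$ is $(\sigma-4)^3$ times a constant matrix, $\hat B$ is linear in $\sigma$, and $\hat W$ is constant. The coefficients are thus smooth up to $\sigma=4$, and (9) holds on $[3,4]$ as well.

Extend $\hat B$ oddly and $\hat W$ evenly in $y$, and set
$$\mathcal L=\mathcal L_{\rm ref}+\rho^{-1}\mathcal D_{\hat B/\tau,\ \hat W/\tau^2}.$$
Then $\mathcal L\Theta_j=\mu_j\Theta_j$, and property 2 is preserved. The operator has the stated form, with
$$\mathsf B=\tau\alpha B+\hat B/\tau,\qquad\mathsf V=(q+1)+(Z+\tau\alpha W)+\tau^{-2}\hat W+\mathsf B^2+\rho D .$$
Each of the five terms of $\mathsf V$ is at least $-C\rho I$. For the first, use the description of $q$. For the second, use (3). For the third and fourth, use (9), which gives $\|\mathsf B\|^2\le O(\tau^2)+C\tau^{-2}\hat\rho^2\le C\rho$. For the fifth, use $D\succeq-4I$. ∎

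## Appendix C The Data as Networks

*Coefficient bounds.* On $I_1$, the functions $\rho$, $\chi$ and $\partial_y|x|$ lie between $d^{-C}$ and $d^C$. For large $d$, the functions $\rho,\chi,\mathsf B,V$ and their first four derivatives are at most $d^C$, since each $y$-derivative on the collars costs a fixed power of $\tau^{-1}$. The form (5) is at least
$$\rho^{-1}(\partial_yu+X_{\mathsf B}u)^2+d^{-2}|\nabla_\theta u|^2,$$
and $|X_{\mathsf B}u|\le Cd\,|\nabla_\theta u|$. The bounds on $A$ follow.

*Size.* The space $\mathcal F$ has dimension $O(1)$, and $V$ is scalar on each $\mathcal H_i$ with $i<2m$. So $A,f_0,f_1$ are sums of $O(1)$ radial functions multiplied by polynomials in $x$.

For $A$, these polynomials are quadratic matrices with $O(d^2)$ monomials in total. For $f_0$ and $f_1$, they are monomials or the harmonics representing the $\mathbf h_i$. Each of the latter factors over the vertices of $G$ into sums of at most $n$ monomials. We use the radial functions as activations applied to $|x|^2$, and we form products by squaring. The total size is $O(d^2)$.

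The formulas for the radial functions remain valid for $\sigma\le5$. Multiplying them by $1-\beta(\sigma-4)$ extends them smoothly to the whole line.

*Tameness.* The step $\beta$ belongs to the Gevrey class of order two. This class contains the analytic functions and is closed under products and integration. A fixed function of this class, in at most two variables on a compact box, is within $2^{-p}$ of a polynomial of degree $O(p^2)$. It therefore has circuits of size $O(p^C)$.

On each of the regions used above, every radial function is obtained from $O(1)$ such functions of $y$ or of $(\sigma,\tau)$, none of which depends on $d$. It is obtained by $O(1)$ arithmetic operations with real constants, whose operands and reciprocal divisors are at most $d^{O(1)}$. The map $|x|^2\mapsto y$ is computed by bisection.

Thus, for large $d$, the activations are $d^{O(1)}$-Lipschitz and have circuits of size $(d+p)^C$, with an exponent that does not depend on $C_{\rm t}$. The normalizing constant of $\iota$ is $2^{O(d\log d)}$ and is used as a weight. After padding to size at least $d^2$, the networks are tame. ∎
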